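# Adaptive varying-coefficient linear quantile model: a great-circle law for the index under full support

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptive varying-coefficient linear quantile model is fitted one level at a time, and each level receives its own index vector. We ask which families of index vectors can come from a single conditional distribution. Suppose that the covariates have support $\mathbb R^p$, that the model holds with continuous quantiles on an interval of levels, and that the index is identifiable at each level. We prove that the index then stays on one great circle, never reverses, and turns through an angle of at most $\pi$. Every continuous path with these properties occurs. Away from the ends of a complete half-turn, the quantile functions with a moving index are characterized by monotonicity conditions in two variables. When the support is only known to contain a ball of radius $R$, a continuous index path lies within $C\kappa/R$ of such a path, where $\kappa\ge1$ compares the central interquantile range with the variation of the coefficient functions. This order is sharp for $p\ge3$. With $d$ indices and full support, a rank condition at one level confines all index spaces to a subspace of dimension at most $2d$.

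**Keywords** Great circle · Identifiability · Monotone map · Quantile crossing · Single-index model

## 1 Introduction

Varying-coefficient models let the coefficients of a linear regression change with another variable (Hastie and Tibshirani 1993). Xia and Li (1999) and Fan et al. (2003) took this variable to be an unknown linear combination of the covariates, and Lu et al. (2007) supplied asymptotic theory for the resulting adaptive model. Quantile versions were developed by Zhao et al. (2017, 2018), following work on single-index quantile regression by Wu et al. (2010) and Kong and Xia (2012).

Let $Q_\tau(x)$ be the conditional $\tau$-quantile of $Y$ given $X=x\in\mathbb R^p$, where $p\ge2$. The model of Zhao et al. (2018) is

$$Q_\tau(x)=g_{0,\tau}(\beta_\tau^{\mathrm T}x)+\sum_{j=1}^p g_{j,\tau}(\beta_\tau^{\mathrm T}x)\,x_j,\qquad \|\beta_\tau\|=1. \tag{1}$$

Their theory concerns one fixed level, but their procedure uses several. The conditional density is estimated from fits at two neighbouring levels, each with its own index. In their forest fire analysis, the index directions reported at $\tau=0.5$ and $\tau=0.95$ are about $85^\circ$ apart. Since the quantile surfaces of one distribution cannot cross, this raises a question. If (1) holds over a range of levels, how can $\beta_\tau$ move?

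For linear quantile regression the corresponding question is settled. Full support forces parallel quantile planes (see Bondell et al. 2010). On bounded supports, non-crossing families were parametrized by Tokdar and Kadane (2012) for one covariate and by Yang and Tokdar (2017) for arbitrary convex domains. Rearrangement (Chernozhukov et al. 2010) removes crossings from any fit, but need not preserve a form such as (1). Single-index quantiles are as rigid as linear ones: with full support and nonconstant links, a continuous index path is constant (see Lemma 1). We know of no corresponding description for (1).

The rigidity of those two submodels does not carry over. If $\varepsilon$ is standard normal and independent of $X$, then

$$Y=\varepsilon+X_2\tanh(X_1+\varepsilon X_2) \tag{2}$$

is increasing in $\varepsilon$. It therefore satisfies (1) at every level, with index proportional to $(1,\Phi^{-1}(\tau),0,\ldots,0)^{\mathrm T}$, where $\Phi$ is the standard normal distribution function. This index sweeps out half of a great circle.

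Our main result is that, under full support, continuity and identifiability, no other kind of motion is possible in any dimension. The admissible paths are exactly the continuous monotone motions along at most half a great circle. We also describe the quantile functions that go with these paths, prove a stability bound of sharp order for bounded supports, and extend the dimension bound to several indices under a rank condition. No differentiability is assumed.

The closest geometric work concerns fibrations of $\mathbb R^3$ by lines, because for $p=2$ each surface (1) is a union of lines. Salvai (2009) and Harrison (2016) classified fibrations by pairwise skew lines. The directions in such a fibration include no antipodal pair, and skewness is expressed by a determinant that becomes the left side of (9) below. Harrison (2021) allowed parallel lines and proved a monotonicity lemma for their directions. Thus, when $p=2$ and the lines fibre space, our necessary conditions are close to known geometry. Here $p$ is arbitrary, the surfaces may touch and need not fill space, and in Sect. 2.3 they are ordered only on a ball. Our proofs do not use these earlier results.

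Section 2 derives the constraints and states the theorems. Section 3 gives the constructions and examines the assumptions, and Sect. 4 discusses consequences and open questions. The longer proofs are in the Appendix.

## 2 Methods

### 2.1 Derivation of the non-crossing constraints

Suppose that (1) holds with continuous coefficient functions for every $\tau$ in a set $T\subset(0,1)$. Absorbing the component of $(g_{1,\tau},\ldots,g_{p,\tau})^{\mathrm T}$ along $\beta_\tau$ into the intercept gives

$$Q_\tau(x)=a_\tau(\beta_\tau^{\mathrm T}x)+h_\tau(\beta_\tau^{\mathrm T}x)^{\mathrm T}x,\qquad h_\tau(u)\perp\beta_\tau. \tag{3}$$

Given $\beta_\tau$, the functions $a_\tau$ and $h_\tau$ are unique. Changing the sign of $\beta_\tau$ replaces them by $a_\tau(-u)$ and $h_\tau(-u)$. A continuous function has this form with index $\beta$ exactly when it is affine on every hyperplane orthogonal to $\beta$.

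By continuity, the almost sure ordering of conditional quantiles holds at every point $x$ of the support of $X$:

$$Q_\tau(x)\le Q_\sigma(x)\qquad\text{for }\tau<\sigma. \tag{4}$$

Conversely, a family on $(0,1)$ that is continuous in $\tau$ and satisfies (4) is the conditional quantile function of $Y=Q_U(X)$, with $U$ uniform and independent of $X$.

Assume now that the support is $\mathbb R^p$, and let $n$ be orthogonal to $\beta_\tau$ and $\beta_\sigma$. The function $s\mapsto(Q_\sigma-Q_\tau)(x+sn)$ is affine and does not change sign. Its slope $\{h_\sigma(\beta_\sigma^{\mathrm T}x)-h_\tau(\beta_\tau^{\mathrm T}x)\}^{\mathrm T}n$ must therefore vanish. Two nonparallel indices can be given arbitrary values simultaneously, so

$$h_\sigma=h_\tau\qquad\text{if }\beta_\sigma=\beta_\tau, \tag{5}$$

$$h_\sigma(u')-h_\tau(u)\in\operatorname{span}(\beta_\tau,\beta_\sigma)\ \text{ for all }u,u'\qquad\text{if }\beta_\sigma\ne\pm\beta_\tau. \tag{6}$$

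Define $W_\tau=\operatorname{span}\{h_\tau(u)-h_\tau(u'):u,u'\in\mathbb R\}$. In case (6), $W_\tau$ lies in the line $\operatorname{span}(\beta_\tau,\beta_\sigma)\cap\beta_\tau^\perp$. This proves that a single level restricts all the others.

**Proposition 1** *Let $X$ have support $\mathbb R^p$, let (1) hold on $T$ with continuous coefficient functions, and fix $\tau\in T$.*

*(a) If $\dim W_\tau\ge2$, then, after a choice of signs, $\beta_\sigma=\beta_\tau$ and $h_\sigma=h_\tau$ for all $\sigma\in T$.*

*(b) If $\dim W_\tau=1$, then every $\beta_\sigma$ lies in the plane $\mathbb R\beta_\tau+W_\tau$.*

In the remaining case $W_\tau=\{0\}$, the function $h_\tau$ is constant and $Q_\tau$ is a partially linear single-index function. We call such a level *flat*.

The derivation of (6) also applies to two representations of the same function with nonparallel indices $\beta$ and $\tilde\beta$. Up to a linear term, the function then depends only on $(\beta^{\mathrm T}x,\tilde\beta^{\mathrm T}x)$ and is affine in each argument. It is therefore $c(\beta^{\mathrm T}x)(\tilde\beta^{\mathrm T}x)$ plus an affine function. This is the exception to identifiability found by Fan et al. (2003). In particular, the index is unique up to sign whenever $Q_\tau$ is not a polynomial of degree at most two.

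### 2.2 Index paths and parametrization

Our assumptions are as follows.

(A1) The support of $X$ is $\mathbb R^p$.

(A2) Model (1) holds for each $\tau\in T$, with continuous coefficient functions.

(A3) $T$ is an interval, and $\tau\mapsto Q_\tau(x)$ is continuous for each $x$ in the support.

(A4) For each $\tau\in T$, the index of $Q_\tau$ is unique up to sign.

Assumption (A1) covers nondegenerate Gaussian designs and is relaxed in Sect. 2.3. Assumption (A3) excludes gaps in the conditional distribution. Without (A4) the index path would not be defined.

For orthonormal vectors $e_1,e_2$, write

$$\xi(\theta)=e_1\cos\theta+e_2\sin\theta,\qquad \eta(\theta)=-e_1\sin\theta+e_2\cos\theta.$$

**Theorem 1** *Under (A1)–(A4), there are orthonormal $e_1,e_2$ and a continuous nondecreasing function $\theta:T\to[-\pi/2,\pi/2]$ such that, after a choice of signs,*

$$\beta_\tau=\xi(\theta(\tau)),\qquad\tau\in T. \tag{7}$$

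*Conversely, for every such path and every $X$ satisfying (A1), there is a response with bounded conditional density for which (A2)–(A4) and (7) hold.*

Motion of the index also restricts the coefficient functions and the spread of the response.

**Corollary 1** *Under (A1)–(A4), suppose that $\theta$ in (7) is not constant.*

*(a) There is a vector $\gamma\perp e_1,e_2$ such that $h_\tau(u)=\gamma+b_\tau(u)\eta(\theta(\tau))$. The scalar function $b_\tau$ is nondecreasing for every $\tau$ and nonconstant for some $\tau$.*

*(b) If $\theta(\tau)<\theta(\sigma)$, then $Q_\sigma-Q_\tau$ is unbounded.*

By (a), the $p$ varying slopes at each level reduce to one monotone function, and all the quantiles depend on $x$ through three fixed linear combinations. Also, the index cannot move if every level is flat. By (b), it cannot move between two quantile surfaces if the conditional density between them is uniformly bounded away from zero.

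We next describe all quantile functions with a given moving index. Put $x_1=e_1^{\mathrm T}x$ and $x_2=e_2^{\mathrm T}x$.

**Theorem 2** *Let $T$ be an interval, let $\theta:T\to(-\pi/2,\pi/2)$ be continuous, nondecreasing and nonconstant, and put $t_\tau=\tan\theta(\tau)$. A jointly continuous family (3) with indices (7) satisfies (4) on $\mathbb R^p$ if and only if*

$$Q_\tau(x)=\gamma^{\mathrm T}x+A_\tau(x_1+t_\tau x_2)+B_\tau(x_1+t_\tau x_2)\,x_2, \tag{8}$$

*where $\gamma\perp e_1,e_2$, the functions $A_\tau(s)$ and $B_\tau(s)$ are jointly continuous, $A_\tau(s)$ is nondecreasing in $\tau$, and*

$$\{B_\sigma(s')-B_\tau(s)\}(s'-s)+\{A_\sigma(s')-A_\tau(s)\}(t_\sigma-t_\tau)\ge0 \tag{9}$$

*for all $s,s'\in\mathbb R$ and $\tau,\sigma\in T$.*

After centring the arc in Theorem 1, the restriction $|\theta|<\pi/2$ omits only levels at the two ends of a complete half-turn. If $\theta$ is strictly increasing, monotonicity of $A_\tau(s)$ in $\tau$ follows from (9). The whole constraint then says that $(s,t_\tau)\mapsto(B_\tau(s),A_\tau(s))$ is a monotone map in the sense of Minty (1962). For example, the gradient of any continuously differentiable convex function on $\mathbb R^2$ gives non-crossing quantiles.

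### 2.3 Bounded supports

On a bounded support, as assumed by Zhao et al. (2018), every Lipschitz path is possible if the noise is large enough. Indeed, one may take $Q_\tau(x)=\lambda\tau+\tanh(\beta_\tau^{\mathrm T}x)$ with $\lambda$ large. A restriction must therefore involve a ratio of noise to signal. For $T=[\tau_0,\tau_1]$, define

$$m_\tau=h_\tau(1)-h_\tau(-1),\quad \mu=\inf_{\tau\in T}\|m_\tau\|,\quad S=\sup_{\|x\|\le4}(Q_{\tau_1}-Q_{\tau_0})(x),\quad \kappa=\max(1,S/\mu). \tag{10}$$

These quantities involve only a fixed central region. Its centre and scale are arbitrary, since the model is preserved by invertible affine changes of the covariates.

**Theorem 3** *Let the support of $X$ contain the ball $\{\|x\|\le R\}$, where $R\ge8$. Assume (A2) and (A3) on $T=[\tau_0,\tau_1]$, that $\beta_\tau$ is continuous in $\tau$, and that $\mu>0$. Then some path $\beta^*_\tau$ of the form described in Theorem 1 satisfies*

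$$\sup_{\tau\in T}\|\beta_\tau-\beta_\tau^*\|\le160\,\kappa/R.$$

*Conversely, if $p\ge3$, $R\ge8$ and $1\le\lambda\le R$, there is a model on this ball that satisfies these assumptions with $\kappa\le18\lambda$, and for which the supremum is at least $\lambda/(12R)$ for every such $\beta^*$.*

The constants do not depend on $p$, and we have not tried to optimize them.

### 2.4 Several indices

Let $\mathcal B_\tau$ be a $d$-dimensional subspace with orthogonal projection $P_\tau$. Consider

$$Q_\tau(x)=a_\tau(P_\tau x)+h_\tau(P_\tau x)^{\mathrm T}x,$$

where $a_\tau$ and $h_\tau:\mathcal B_\tau\to\mathcal B_\tau^\perp$ are continuous. Fix one level, and write $\mathcal B$ and $h$ for its index space and slope function. For a subspace $E\subset\mathcal B$, put

$$W(E)=\operatorname{span}\{h(u+e)-h(u):u\in\mathcal B,\ e\in E\}.$$

**Theorem 4** *Assume (A1), let this model hold on an arbitrary set of levels $T$, and suppose that $\dim W(E)\ge\dim E$ for every subspace $E\subset\mathcal B$. Then there is a largest subspace $E_*$ for which equality holds, and*

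$$\mathcal B\cap E_*^\perp\ \subset\ \mathcal B_\tau\ \subset\ \mathcal B+W(E_*)\qquad\text{for all }\tau\in T.$$

With $k=\dim E_*$, the two bounding spaces have dimensions $d-k$ and $d+k\le2d$. The index space is constant if the rank inequality is strict for every nonzero $E$.

## 3 Examples

### 3.1 A model along a prescribed curve

Let $\alpha(s)$, $|s|\le\pi/2$, be a twice continuously differentiable curve of unit speed on the unit sphere. Put $\nu=\ddot\alpha+\alpha$, which vanishes on a great circle. With $u=\alpha(s)^{\mathrm T}x$ and $v=\dot\alpha(s)^{\mathrm T}x$, define

$$G_s(x)=\sqrt{1+u^2}\,\sin s+\frac{uv}{\sqrt{1+u^2}}\cos s. \tag{11}$$

This has the form (3) with index $\alpha(s)$. It is never a polynomial, so its index is unique up to sign. From $\partial_su=v$ and $\partial_sv=-u+\nu^{\mathrm T}x$ we obtain

$$\partial_sG_s(x)=\left\{\frac{1+u^2+v^2}{(1+u^2)^{3/2}}+\frac{u\,\nu^{\mathrm T}x}{\sqrt{1+u^2}}\right\}\cos s. \tag{12}$$

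Along a great circle, $G_s$ is thus increasing on all of $\mathbb R^p$ through a complete half-turn. Along another curve, its derivative is at least $-R\|\nu\|$ on the ball of radius $R$. These two facts give the converses in Theorems 1 and 3.

Part (a) of Corollary 1 is also sharp. For any continuous nondecreasing function $b$ that is not affine, replacing $\tanh$ by $b$ in (2) gives a model with identifiable moving index and $b_{1/2}=b$.

### 3.2 Role of the assumptions

Assumption (A4) is needed at every level. Let $\alpha_k$, $k\in\mathbb Z$, be arbitrary unit vectors, put $s=\Phi^{-1}(\tau)$, and set

$$Q_\tau(x)=s+(2\pi)^{-1}\sin^2(\pi s)\tanh(\alpha_{\lfloor s\rfloor}^{\mathrm T}x).$$

Then $\partial_sQ_\tau\ge1/2$. Identifiability fails only when $s$ is an integer, yet the index visits every $\alpha_k$.

Linearity of (1) at a fixed index value is also essential. For any $L$-Lipschitz path on the sphere, the functions

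$$Q_\tau(x)=L\tau(1+\|x\|^2)+\tanh(\beta_\tau^{\mathrm T}x)$$

satisfy (4) on $\mathbb R^p$ and are quadratic on each hyperplane orthogonal to $\beta_\tau$. So, for a continuous identifiable index under full support, degree zero on these hyperplanes allows no motion, degree one allows the paths of Theorem 1, and degree two allows every Lipschitz path.

### 3.3 Sharpness for several indices

Fix $0\le k\le d$. In coordinates $x_j,y_j,z_j$, and with $t=\Phi^{-1}(\tau)$, let

$$Q_\tau=t+\sum_{j\le k}y_j\tanh(x_j+ty_j)+\sum_{k<j\le d}(y_j\cos x_j+z_j\sin x_j).$$

At $\tau=1/2$, the space $\mathcal B$ is spanned by the $x_j$-axes. Varying one index at a time shows that $W(E)$ is a direct sum with one block for each coordinate $x_j$ that does not vanish identically on $E$. The block has dimension one for $j\le k$ and two for $j>k$. The rank condition therefore holds, and $E_*$ is spanned by the first $k$ axes. The intersection and the span of the spaces $\mathcal B_\tau$ equal the two bounds in Theorem 4.

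## 4 Discussion

Under the assumptions of Theorem 1, the index path is described by a plane and one monotone scalar function. By Proposition 1, any level that is not flat either fixes the index or determines that plane. This suggests estimating the plane at a central level and only an angle in the tails. For a given plane and angles, the constraints in Theorem 2 are linear in the coefficient functions, so they can be added to check loss minimization without losing convexity. We have not studied the sampling properties of such an estimator.

The restrictions use only the ordering (4), so they also apply to fitted surfaces that do not cross and satisfy the remaining assumptions. On bounded supports they are informative only when $R/\kappa$ is large. In particular, they do not by themselves contradict the forest fire estimates of Zhao et al. (2018).

For $d\ge2$, two questions remain open. One is whether continuity and identifiability can replace the rank condition in the bound $2d$, as they do for $d=1$. The other is which paths occur between the two bounding spaces of Theorem 4.

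## Appendix: Technical proofs

For a flat level $\tau$, let $L_\tau=h_\tau+\mathbb R\beta_\tau$. This line consists of the vectors $\zeta$ for which $Q_\tau(x)-\zeta^{\mathrm T}x$ is a function of $\beta_\tau^{\mathrm T}x$. Under (A1), relations (5) and (6) show that two such lines coincide if their indices are parallel, and meet otherwise.

*Proof of Theorem 1* Necessity takes five steps, and Step 6 gives the converse.

*Step 1 The index is continuous.* By (4), (A3) and Dini's theorem, $Q_\tau(x)$ is jointly continuous. A unit vector $\beta$ is an index of a continuous function $F$ exactly when $F(x+n)+F(x-n)=2F(x)$ for all $x$ and all $n\perp\beta$. This identity passes to limits. Hence, if $\rho\to\tau$, every limit point of $\beta_\rho$ is an index of $Q_\tau$, and equals $\pm\beta_\tau$ by (A4).

The path is therefore continuous in projective space, and we choose signs that make it continuous on the sphere. Then $a_\tau(u)$ and $h_\tau(u)$ are jointly continuous, because $a_\tau(u)=Q_\tau(u\beta_\tau)$ and $h_\tau(u)^{\mathrm T}n=Q_\tau(u\beta_\tau+n)-a_\tau(u)$ for $n\perp\beta_\tau$. A constant path satisfies (7), so assume from now on that the path is not constant. It then has uncountably many values.

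*Step 2 The indices span a plane.* If some level is not flat, this follows from Proposition 1. Suppose that all levels are flat and that three of their lines $L_1,L_2,L_3$ have linearly independent directions. Let $\zeta$ be the common point of $L_1$ and $L_2$. A line that meets both and misses $\zeta$ lies in their plane, so $\zeta\in L_3$.

By the same argument, a line $L_\tau$ missing $\zeta$ would lie in all three planes spanned by pairs of $L_1,L_2,L_3$. These planes share only $\zeta$. Thus every $L_\tau$ contains $\zeta$, which contradicts Lemma 1 below.

*Step 3 An identity in the plane.* Let $\Pi$ be the plane just found, with orthonormal basis $e_1,e_2$. Write $\beta_\tau=\xi(\theta(\tau))$ with $\theta$ continuous. Every index is nonparallel to some other one. By (6), the component of $h_\tau(u)$ orthogonal to $\Pi$ is therefore a vector $\gamma$ that depends on neither $u$ nor $\tau$. Thus

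$$h_\tau(u)=\gamma+b_\tau(u)\eta(\theta(\tau)), \tag{13}$$

with $b_\tau(u)$ jointly continuous.

If $x=u\xi(\theta)+v\eta(\theta)=u'\xi(\theta+\Delta)+v'\eta(\theta+\Delta)$, then

$$v\sin\Delta=u'-u\cos\Delta,\qquad v'\sin\Delta=u'\cos\Delta-u. \tag{14}$$

For $\Delta=\theta(\sigma)-\theta(\tau)$, define

$$\Omega_{\tau\sigma}(u,u')=\{a_\sigma(u')-a_\tau(u)\}\sin\Delta+\{ub_\tau(u)+u'b_\sigma(u')\}\cos\Delta-u'b_\tau(u)-ub_\sigma(u').$$

This is continuous in all four arguments. Suppose that $\sin\Delta\ne0$, and let $x\in\Pi$ satisfy $\beta_\tau^{\mathrm T}x=u$ and $\beta_\sigma^{\mathrm T}x=u'$. Then (14) gives

$$\Omega_{\tau\sigma}(u,u')=(Q_\sigma-Q_\tau)(x)\sin\Delta. \tag{15}$$

Directly from the definition,

$$\Omega_{\tau\sigma}(u,u')=\begin{cases}(u'-u)\{b_\sigma(u')-b_\tau(u)\},&\Delta=0,\\ -(u'+u)\{b_\sigma(u')+b_\tau(u)\},&\Delta=\pi.\end{cases} \tag{16}$$

*Step 4 A return to the same direction forces flatness.* Call $[\tau,\sigma]$, with $\tau<\sigma$, an *excursion* if $\beta_\sigma=\pm\beta_\tau$ but $\beta_\rho\ne\pm\beta_\tau$ for $\tau<\rho<\sigma$. We show that both endpoints of an excursion are flat.

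After replacing $e_2$ by $-e_2$ if necessary, $0<\theta(\rho)-\theta(\tau)<\pi$ inside the excursion. Hence $\Omega_{\tau\rho}\ge0$ by (15). Letting $\rho\downarrow\tau$ and using (16) shows that $b_\tau$ is nondecreasing.

If $\theta(\sigma)=\theta(\tau)$, then $\Omega_{\rho\sigma}\le0$, and letting $\rho\uparrow\sigma$ shows that $b_\sigma$ is nonincreasing. Since $b_\sigma=b_\tau$ by (5), both are constant.

Otherwise $\theta(\sigma)=\theta(\tau)+\pi$, and (5), after a change of sign, gives $b_\sigma(u')=-b_\tau(-u')$. Let $\rho\uparrow\sigma$ in $\Omega_{\tau\rho}(u,-u')\ge0$. By (16),

$$(u-u')\{b_\tau(u)-b_\tau(u')\}\le0.$$

Again both functions are constant.

*Step 5 No reversal and at most a half-turn.* Suppose that $\theta$ is not monotone. After a reflection, there are $\rho_1<\rho_2<\rho_3$ such that $M=\theta(\rho_2)$ is the maximum of $\theta$ on $[\rho_1,\rho_3]$ and exceeds both endpoint values. Put $c_0=\max\{\theta(\rho_1),\theta(\rho_3),M-1\}$. For $c\in[c_0,M)$, let $\tau_c$ be the last level before $\rho_2$ at which $\theta=c$, and let $\sigma_c$ be the first such level after $\rho_2$.

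Suppose instead that $\theta$ is monotone, say nondecreasing, and that its range contains $[c_0,c_0+\pi+\epsilon]$ for some $0<\epsilon<\pi$. For $c\in[c_0,c_0+\epsilon)$, let $\tau_c$ be the last level with $\theta=c$, and let $\sigma_c$ be the first with $\theta=c+\pi$.

In either case each $[\tau_c,\sigma_c]$ is an excursion, so its endpoints are flat. For $c>c_0$ we have $\tau_{c_0}<\tau_c<\sigma_{c_0}$, and $\beta_{\tau_c}$ is not parallel to $\beta_{\tau_{c_0}}$. Let $\zeta_c$ be the point where $L_{\tau_c}$ meets $L_{\tau_{c_0}}=L_{\sigma_{c_0}}$.

Subtract $\zeta_c^{\mathrm T}x$ from $Q_{\tau_{c_0}}\le Q_{\tau_c}\le Q_{\sigma_{c_0}}$. The middle term becomes a function of $\beta_{\tau_c}^{\mathrm T}x$, and the outer terms become functions of $\beta_{\tau_{c_0}}^{\mathrm T}x$. Fixing the latter variable shows that $Q_{\tau_c}(x)-\zeta_c^{\mathrm T}x$ is bounded.

Since the functions $Q_{\tau_c}$ are ordered, $(\zeta_c-\zeta_{c'})^{\mathrm T}x$ is bounded on one side. Hence $\zeta_c=\zeta_{c'}$ for all $c,c'>c_0$. This contradicts Lemma 1, because the indices $\xi(c)$ are uncountably many.

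So $\theta$ is monotone and its range has length at most $\pi$. A reflection and a rotation of $e_1,e_2$ give (7).

*Step 6 The converse.* Extend $\theta$ continuously to $(0,1)$, keeping it constant on either side of $T$. Take $\alpha=\xi$ in (11), and set

$$Q_\tau=\Phi^{-1}(\tau)+G_{\theta(\tau)}.$$

By (12), $Q_\sigma-Q_\tau\ge\Phi^{-1}(\sigma)-\Phi^{-1}(\tau)\ge\sqrt{2\pi}\,(\sigma-\tau)$ for $\tau<\sigma$. Thus $Y=Q_U(X)$ has these conditional quantiles and a conditional density bounded by $(2\pi)^{-1/2}$. Assumptions (A2)–(A4) hold by Sect. 3.1. □

**Lemma 1** *Assume (A1) and (A2). Let $J\subset T$, and suppose that there is one vector $\zeta$ with $Q_\tau(x)=\zeta^{\mathrm T}x+k_\tau(\beta_\tau^{\mathrm T}x)$ for all $\tau\in J$. If no $k_\tau$ is constant, as is the case under (A4), then $\{\beta_\tau:\tau\in J\}$ is countable.*

*Proof* If $\tau<\sigma$ have nonparallel indices, (4) gives $\sup k_\tau\le\inf k_\sigma$. Choose one level for each direction. The corresponding open intervals $(\inf k_\tau,\sup k_\tau)$ are nonempty and disjoint, so there are only countably many. □

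*Proof of Corollary 1* (a) The representation is (13). Fix $\tau$. On the interval where $\theta=\theta(\tau)$, the function $b_\rho$ does not depend on $\rho$, by (5). Since $\theta$ is nonconstant, this interval has an endpoint $\tau'\in T$ that is a limit of levels $\rho$ outside it. For such $\rho$ near $\tau'$, (15) gives $\Omega_{\tau'\rho}\ge0$ if $\rho>\tau'$, and $\Omega_{\rho\tau'}\ge0$ if $\rho<\tau'$. In the limit, (16) shows that $b_\tau=b_{\tau'}$ is nondecreasing. This argument does not use (A4).

All but countably many values of $\theta$ are taken only once. Choose an interior level $\tau$ with such a value, and suppose that it is flat. For nearby $\rho>\tau$, consider the line in $\Pi$ through $u\beta_\tau$ orthogonal to $\beta_\rho$. On this line, $\beta_\tau^{\mathrm T}x$ is an affine coordinate, and the nonnegative function $Q_\rho-Q_\tau$ equals $-a_\tau$ plus an affine function. Taking a second difference gives

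$$a_\tau(u+s)+a_\tau(u-s)-2a_\tau(u)\le2(Q_\rho-Q_\tau)(u\beta_\tau).$$

Letting $\rho\downarrow\tau$ shows that $a_\tau$ is concave. The same argument with $\rho\uparrow\tau$ shows that it is convex. Then $Q_\tau$ is affine, contrary to (A4).

(b) Suppose that $Q_\sigma-Q_\tau$ is bounded, and take any $\rho\in(\tau,\sigma)$ with $0<\theta(\rho)-\theta(\tau)<\pi$. Then $\Omega=\Omega_{\tau\rho}$ is bounded by (15), and

$$\Omega(s,-s)+\Omega(-s,s)-\Omega(s,s)-\Omega(-s,-s)=2s\{b_\tau(s)-b_\tau(-s)+b_\rho(s)-b_\rho(-s)\}.$$

Letting $s\to\infty$ and using (a), we find that $\tau$ and $\rho$ are flat.

Let $\zeta_\rho\in L_\tau\cap L_\rho$. The functions $Q_\tau-\zeta_\rho^{\mathrm T}x$ and $Q_\rho-\zeta_\rho^{\mathrm T}x$ depend on independent linear coordinates and have a bounded difference, so each is bounded. At most one vector $\zeta$ makes $Q_\tau-\zeta^{\mathrm T}x$ bounded. Thus $\zeta_\rho$ does not depend on $\rho$, which contradicts Lemma 1. □

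*Proof of Theorem 2* If (4) holds, the argument for (13) gives (8), with

$$A_\tau(s)=Q_\tau(se_1),\qquad B_\tau(s)=\frac{b_\tau(s\cos\theta(\tau))}{\cos\theta(\tau)}.$$

Both functions are jointly continuous, and $A_\tau(s)$ is nondecreasing in $\tau$. By the first paragraph of the preceding proof, $B_\tau(s)$ is nondecreasing in $s$.

Now consider a family (8) and levels $\tau\le\sigma$. If $t_\tau<t_\sigma$, the map

$$(x_1,x_2)\mapsto(s,s')=(x_1+t_\tau x_2,\ x_1+t_\sigma x_2)$$

is a bijection, and the left side of (9) equals $(t_\sigma-t_\tau)(Q_\sigma-Q_\tau)(x)$. So (4) and (9) are equivalent for this pair.

If $t_\tau=t_\sigma$, then (4) is equivalent to $B_\tau=B_\sigma$ and $A_\tau\le A_\sigma$. Together with monotonicity of $B_\tau$, this gives (9). Conversely, letting $s'\to s$ from each side in (9) gives $B_\tau=B_\sigma$, while $A_\tau\le A_\sigma$ is assumed. The case $\tau>\sigma$ follows by symmetry of (9). □

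*Proof of Theorem 3* If $R<80\kappa$, any constant path satisfies the upper bound. Assume that $R\ge80\kappa$, and put $\epsilon=4\kappa/R\le1/20$. Write $\hat m_\tau=m_\tau/\|m_\tau\|$ and $\Pi_\tau=\operatorname{span}(\beta_\tau,m_\tau)$. As in Step 1 above, $m_\tau$ is continuous. By Lemma 2 below, every $\beta_\sigma$ is within $\epsilon$ of every $\Pi_\tau$.

Suppose that for some $\tau$ the angle between $\beta_\tau$ and $\beta_\sigma$ has sine less than $10\epsilon$ for all $\sigma$. By continuity, this angle stays below $\arcsin(10\epsilon)\le11\epsilon$, and the constant path at $\beta_\tau$ suffices. We exclude this case.

*Step 1 A common orientation.* Put $\Pi=\Pi_{\tau_0}$. Write the projection of $\beta_\tau$ on $\Pi$ as $r_\tau\xi(\theta(\tau))$, with $r_\tau>0$ and $\theta$ continuous. Then

$$1\le r_\tau^{-1}\le1.01,\qquad\|\beta_\tau-\xi(\theta(\tau))\|\le2\epsilon\le0.1.$$

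Given $\tau$, choose $\sigma$ with $\beta_\sigma=\beta_\tau\cos\psi+n\sin\psi$, where $n\perp\beta_\tau$ is a unit vector and $\sin\psi\ge10\epsilon$. Since $\beta_\sigma$ is within $\epsilon$ of $\Pi_\tau$, the angle between $n$ and $\hat m_\tau$ has sine at most $0.1$. Since both indices are within $\epsilon$ of $\Pi$, we have $\operatorname{dist}(n,\Pi)\le0.2$. Hence $\operatorname{dist}(\hat m_\tau,\Pi)\le0.3$.

Also $|\hat m_\tau^{\mathrm T}\xi(\theta(\tau))|\le0.1$, because $\hat m_\tau\perp\beta_\tau$. Thus $|\hat m_\tau^{\mathrm T}\eta(\theta(\tau))|\ge0.9$. By continuity, we can orient $\Pi$ so that

$$\hat m_\tau^{\mathrm T}\eta(\theta(\tau))\ge0.9\qquad\text{for all }\tau. \tag{17}$$

*Step 2 A forbidden angle.* Let $\delta=\arcsin(4/R)$. We claim that for $\tau<\sigma$ the difference $\Delta=\theta(\sigma)-\theta(\tau)$ is neither $-\delta$ nor $\pi-\delta$. Changing the sign of $\beta_\sigma$ changes the signs of both $m_\sigma$ and $\eta(\theta(\sigma))$, and so preserves (17). It therefore suffices to exclude $\Delta=-\delta$.

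In that case $\beta_\tau^{\mathrm T}\beta_\sigma>0$. The point $y=(\beta_\tau+\beta_\sigma)/(1+\beta_\tau^{\mathrm T}\beta_\sigma)$ satisfies $\beta_\tau^{\mathrm T}y=\beta_\sigma^{\mathrm T}y=1$ and $\|y\|\le\sqrt2$. Let $z\in\Pi$ satisfy $\beta_\tau^{\mathrm T}z=-1$ and $\beta_\sigma^{\mathrm T}z=1$. For $D=Q_\sigma-Q_\tau$, substitution in (3) gives

$$D(z)+D(-z)-D(y)-D(-y)=m_\sigma^{\mathrm T}(z-y)+m_\tau^{\mathrm T}(z+y). \tag{18}$$

Apply (14) to $z$, with $u=-1/r_\tau$, $u'=1/r_\sigma$, $\sin\Delta=-4/R$ and $\cos\Delta\ge0.99$. Both $v$ and $v'$ lie in $[-0.51R,-0.49R]$. In particular $\|z\|\le R$, so the left side of (18) is at least $-2S$.

By (17), each of $\hat m_\sigma^{\mathrm T}(z-y)$ and $\hat m_\tau^{\mathrm T}(z+y)$ is at most

$$-0.9\times0.49R+1.01+\sqrt2\le-0.4R.$$

The right side of (18) is thus at most $-0.8\mu R$. This gives $R\le2.5\kappa$, a contradiction.

*Step 3 The approximating path.* By continuity and Step 2,

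$$-\delta<\theta(\sigma)-\theta(\tau)<\pi-\delta\qquad\text{for }\tau\le\sigma.$$

The function $\theta^*(\tau)=\max_{\rho\le\tau}\theta(\rho)$ is continuous and nondecreasing. It is within $\delta\le2\epsilon$ of $\theta$, and its range has length less than $\pi$. So $\beta^*_\tau=\xi(\theta^*(\tau))$ has the required form after a rotation of the basis, and $\|\beta_\tau-\beta^*_\tau\|\le4\epsilon$.

*Step 4 Sharpness.* Put $k=\lambda/R\le1$ and $\omega=\sqrt{1+k^2}$. In (11), take

$$\alpha(s)=\omega^{-1}(\cos\omega s,\ \sin\omega s,\ k,\ 0,\ldots,0)^{\mathrm T}.$$

This curve has unit norm and unit speed, and $\|\nu\|=k$. Let $s(\tau)$ be $4\tau-2$ truncated to $[-1,1]$, let $T=[1/4,3/4]$, and set

$$Q_\tau=4\tau+\lambda s(\tau)+G_{s(\tau)}.$$

By (12), this is strictly increasing in $\tau$ on the ball, so it defines a model with $X$ uniform there.

We have $m_\tau=\sqrt2\,\dot\alpha(s)\cos s$, so $\mu=\sqrt2\cos1>0.76$. On $\|x\|\le4$ we have $|G_s|\le\sqrt{17}$. Hence $S\le2+2\lambda+2\sqrt{17}\le13\lambda$, and $\kappa\le18\lambda$.

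Since $1\le\omega\le\sqrt2$, the parallelepiped spanned by $\alpha(-1),\alpha(0),\alpha(1)$ has volume

$$2k\,\omega^{-3}(1-\cos\omega)\sin\omega\ge k/4.$$

By multilinearity, three unit vectors that are each within $c$ of a unit vector in one plane span volume at most $3c$. The uniform distance from any path on a great circle is therefore at least $k/12=\lambda/(12R)$. □

**Lemma 2** *Under the assumptions of Theorem 3, for all $\tau,\sigma\in T$,*

$$\|m_\tau\|\operatorname{dist}\{\beta_\sigma,\operatorname{span}(\beta_\tau,m_\tau)\}\le4S/R.$$

*Proof* The claim is trivial for parallel indices. Otherwise, choose the sign of $\beta_\sigma$ so that its angle $\psi$ with $\beta_\tau$ lies in $(0,\pi/2]$. Let $P$ be the projection on the orthogonal complement of both indices.

Take $u,u'\in[-1,1]$ with $|u-u'|\le2\sin\psi$. The point $x\in\operatorname{span}(\beta_\tau,\beta_\sigma)$ with $\beta_\tau^{\mathrm T}x=u$ and $\beta_\sigma^{\mathrm T}x=u'$ satisfies

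$$\|x\|\le\frac{|u'|}{\cos(\psi/2)}+\frac{|u-u'|}{\sin\psi}<4.$$

For a unit vector $n$ in the range of $P$, the affine function $s\mapsto(Q_\sigma-Q_\tau)(x+sn)$ does not change sign on $|s|\le R/2$, and has absolute value at most $S$ at zero. Hence

$$\|P\{h_\sigma(u')-h_\tau(u)\}\|\le2S/R.$$

Taking $u'$ to be a midpoint, we see that $Ph_\tau$ changes by at most $4S/R$ across any subinterval of $[-1,1]$ of length at most $4\sin\psi$. The interval $[-1,1]$ splits into $\lceil1/(2\sin\psi)\rceil\le1/\sin\psi$ such pieces. Therefore $\|Pm_\tau\|\sin\psi\le4S/R$.

Both $\|Pm_\tau\|\sin\psi$ and the left side of the claim equal the volume spanned by $\beta_\tau$, $\beta_\sigma$ and $m_\tau$. □

*Proof of Theorem 4* Call $E$ *tight* if $\dim W(E)=\dim E$. We first use the standard argument for tight sets in matching theory (see Dulmage and Mendelsohn 1958). From the definition, $W(E+E')=W(E)+W(E')$ and $W(E\cap E')\subset W(E)\cap W(E')$. For tight $E$ and $E'$, it follows that

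$$\dim W(E+E')\le\dim E+\dim E'-\dim W(E\cap E')\le\dim(E+E').$$

So sums of tight subspaces are tight, and there is a largest one, $E_*$.

Fix $\tau$. Let $P$ be the projection on $\mathcal B$, and put $N=\mathcal B^\perp$, $N'=\mathcal B_\tau^\perp$ and $E=PN'$. Then $\dim E=p-d-\dim(N\cap N')$.

For $n\in N\cap N'$, the argument leading to (5) and (6) gives $h(Px)^{\mathrm T}n=h_\tau(P_\tau x)^{\mathrm T}n$ for every $x$. The right side is unchanged when $x$ is translated by an element of $N'$. Hence

$$W(E)\subset N\cap(N\cap N')^\perp.$$

The space on the right has dimension $\dim E$. By the rank condition, the inclusion is an equality and $E$ is tight, so $E\subset E_*$. Consequently,

$$\mathcal B_\tau\subset(N\cap N')^\perp=\mathcal B+W(E)\subset\mathcal B+W(E_*).$$

Finally, a vector in $\mathcal B\cap E_*^\perp$ is orthogonal to $PN'$ and hence to $N'$. It therefore belongs to $\mathcal B_\tau$. □
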